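\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tot}[1]{\langle #1\rangle}

\begin{document}

\title{Simultaneous Auctions for Complementary Goods:\\
A Short Existence Proof for Finite Bid Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two bidders with independent, atomless private values compete for two
complementary goods in separate first-price auctions with a finite set of bids.
\citet{shin} proved that a monotone pure-strategy equilibrium exists when utility
is increasing in the values and the synergy between the goods is nonnegative and
nondecreasing. We give a short, direct proof. Its only outside ingredients are
Nash's theorem for finite games and the compactness of a product of finite sets.
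\end{abstract}

\section{Introduction}

This paper gives a short proof of the theorem of \citet{shin}. In his model, two
bidders choose from a finite set of bids in two simultaneous first-price auctions.
Values are private, independent and atomless, and winning both goods brings a
nonnegative synergy. Utility and synergy are nondecreasing in the values. The
theorem says that there is an equilibrium in pure strategies in which both bids
are nondecreasing in both values. We prove it with no added assumption. In
particular, utility may be flat or discontinuous, and every type, not just almost
every type, plays a best reply.

The earlier routes to this result that we know all pass through a general
existence theorem descended from \citet{athey}. Shin checks the hypotheses of
\citet{reny}, where the main work is done. Reny shows that the monotone strategies
form a compact absolute retract and that the sets of monotone best replies are
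contractible, and then applies the Eilenberg--Montgomery theorem. The earlier
theorem of \citet{mcadams} rests on a representation in which the monotone best
replies form a convex set, together with an infinite-dimensional fixed point
theorem. In later work, \citet{gkss} treat many bidders and objects under a new
order on types, \citet{mt} extend Reny's method beyond monotone strategies, and
\citet{hsx} obtain perfect monotone equilibria under supermodularity and
increasing differences.

Our proof needs no fixed point theorem on the space of monotone strategies. We pay
each bidder a small bonus, proportional to the sum of her values times the sum of
her bids. This forces \emph{every} best reply to be monotone. On a fine grid of
types, best replies are then unique and constant on most cells. So a mixed
equilibrium of the finite game with one type per cell is already close to a
monotone pure strategy, and it remains only to take a limit.

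The ingredients have familiar sources. The payoff formula \eqref{eq:V} and the two
inequalities in \eqref{eq:chain} come from \citet{shin}. We reprove them, replacing
his twenty-five cases by one factorization. The rest of Lemma~\ref{lem:order} is
the monotone selection argument of \citet{topkis} and \citet{ms}. The count in
Lemma~\ref{lem:grid} is the classical one showing that a monotone function on a
square is Riemann integrable. Perturbing payoffs to remove mixing goes back to
\citet{harsanyi}, and limits of monotone equilibria of discretized games are used
by \citet{athey}. What is offered here is the way of combining them.

Section 2 describes the auction and states the theorem. Section 3 contains the
whole proof, and Section 4 comments on its scope.

\section{Simultaneous first-price auctions for complementary goods}

We recall the auction $\mathbb M$ of \citet{shin} and then state his theorem.
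Vectors are ordered coordinatewise, and $x<y$ means $x\le y$ and $x\ne y$. The
coordinatewise maximum and minimum are written $\vee$ and $\wedge$.

\subsection{Environment}

\begin{description}
\item[Bidder] There are two bidders. They are symmetric, so we omit the bidder's
index.

\item[Object] There are two objects, $k=1,2$. A bidder privately observes her type
$x=(x_1,x_2)\in X^2$, where $X=[0,1]$. The four values are independent draws from
an atomless distribution $F$ on $X$.

\item[Bid] A bid is a pair $b=(b_1,b_2)\in A=B\times B$, where $B\subset\mathbb R$
is finite and nonempty.\footnote{Shin takes $B=\{0,1/n,\dots,u(1,1)\}$ and gives
$F$ a density. Neither restriction is needed.} Let $N$ be the number of elements
of $A$. Each object goes to the higher bidder on it, who pays her bid on it. Ties
are settled by independent fair coins.

\item[Utility] A bidder receives $u(x_1,x_2)$ from both objects, $u(x_1,0)$ from
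the first alone, $u(0,x_2)$ from the second alone, and $u(0,0)=0$ from neither.
Her payments are subtracted. The synergy is
$\lambda(x)=u(x_1,x_2)-u(x_1,0)-u(0,x_2)$, and the assumptions are
\begin{center}
(A1) $u$ is nondecreasing;\quad (A2) $\lambda\ge0$;\quad
(A3) $\lambda$ is nondecreasing.
\end{center}
\end{description}

\subsection{Monotone pure-strategy equilibrium}

Against an opposing bid $c\in A$, the bid $b$ wins object $k$ with probability
$q_k^c(b_k)$, which is $0$, $\frac12$ or $1$ according as $b_k<c_k$, $b_k=c_k$ or
$b_k>c_k$. It wins both objects, and so earns the synergy, with probability
$q_1^c(b_1)q_2^c(b_2)$. If the opposing bid has distribution $\mu$, the expected
utility of type $x$ is therefore
\begin{equation}\label{eq:V}
\begin{split}
V(b,x,\mu)=\sum_{c\in A}\mu(c)\Big\{&q_1^c(b_1)\,[u(x_1,0)-b_1]
 +q_2^c(b_2)\,[u(0,x_2)-b_2]\\
 &+q_1^c(b_1)\,q_2^c(b_2)\,\lambda(x)\Big\}.
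\end{split}
\end{equation}

A pure strategy $s:X^2\to A$ is \emph{monotone} if $x\le y$ implies
$s(x)\le s(y)$. Let $\mu_s$ be the distribution of its bid under $F\times F$;
Lemma~\ref{lem:grid} confirms that this is well defined. A pair of monotone
strategies is a \emph{monotone pure-strategy equilibrium} if every type of each
bidder maximizes $V$ against the other bidder's bid distribution.

\begin{theorem}[\citealp{shin}]\label{thm}
Under (A1)--(A3), the auction $\mathbb M$ has a monotone pure-strategy
equilibrium.
\end{theorem}

\section{Proof of Theorem 1}

We find a symmetric equilibrium, that is, a monotone $s$ such that
\begin{equation}\label{eq:goal}
V(s(x),x,\mu_s)\ge V(b,x,\mu_s)\qquad\text{for all }x\in X^2,\ b\in A.
\end{equation}
Two textbook results are used. Every finite symmetric two-player game has a mixed
strategy that is a best reply to itself \citep[Theorem 2]{nash}. Every product of
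finite sets is compact in the product topology (Tychonoff's theorem).

\subsection{Ordered best replies}

\begin{definition}
A correspondence $R$, assigning a nonempty set $R(x)\subseteq A$ to each type, is
\emph{ordered} if $x<y$, $a\in R(x)$ and $b\in R(y)$ imply $a\le b$.
\end{definition}

Every selection from an ordered correspondence is monotone, and a monotone
strategy is itself a single-valued ordered correspondence. Write
$\tot z=z_1+z_2$. For each integer $m\ge1$, define the payoff with bonus
\[
W_m(b,x,\mu)=V(b,x,\mu)+\tfrac1m\tot x\tot b .
\]

\begin{lemma}\label{lem:order}
For every $m$ and every distribution $\mu$ on $A$, the correspondence
$R(x)=\arg\max_{b\in A}W_m(b,x,\mu)$ is ordered.
\end{lemma}

\begin{proof}
Let $x<y$, $a\in R(x)$ and $b\in R(y)$, and suppress $\mu$. We claim that
\begin{equation}\label{eq:chain}
V(a,x)-V(a\wedge b,x)\ \le\ V(a,y)-V(a\wedge b,y)\ \le\ V(a\vee b,y)-V(b,y).
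\end{equation}
Raising the bid from $a\wedge b$ to $a$ lowers none of the winning probabilities
in \eqref{eq:V}. So the gain to a type $z$ is a constant plus a nonnegative
combination of $u(z_1,0)$, $u(0,z_2)$ and $\lambda(z)$, and the first inequality
follows from (A1) and (A3). The second is an equality if $a$ and $b$ are
comparable. Otherwise we may assume by symmetry that $a_1>b_1$ and $a_2<b_2$. The
single-object terms cancel, and the right side minus the left side is
\[
\lambda(y)\sum_{c\in A}\mu(c)\,[q_1^c(a_1)-q_1^c(b_1)]\,[q_2^c(b_2)-q_2^c(a_2)],
\]
which is nonnegative by (A2). This proves \eqref{eq:chain}.

Put $d=\tot a-\tot{a\wedge b}=\tot{a\vee b}-\tot b\ge0$. Since $a\in R(x)$, the
first difference in \eqref{eq:chain} is at least $-\tot x d/m$. Since $b\in R(y)$,
the last is at most $-\tot y d/m$. Hence $\tot y d\le\tot x d$. As
$\tot x<\tot y$, we get $d=0$, which means $a\le b$.
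\end{proof}

\subsection{Ordered correspondences on a grid}

Since $F$ is atomless, for each $m$ we can partition $X$ into consecutive
intervals $I_1,\dots,I_m$ of probability $1/m$. The \emph{$m$-grid} consists of
the $m^2$ cells $I_p\times I_r$, each of probability $1/m^2$. Fix one sample type
in each cell, and let $T_m$ be the set of these types. For distributions on $A$,
put $\|\mu-\nu\|=\max_b|\mu(b)-\nu(b)|$.

\begin{definition}
A correspondence $R$ \emph{splits} a cell $C$ if $R(C)=\bigcup_{x\in C}R(x)$
contains more than one bid.
\end{definition}

\begin{lemma}\label{lem:grid}
The cells of the $m$-grid that are split by an ordered correspondence have total
probability at most $N^2/m$. Consequently, monotone strategies are measurable for
the completion of $F\times F$, and for monotone $s$ and $s'$,
\begin{equation}\label{eq:close}
s=s'\text{ on }T_m\quad\Longrightarrow\quad\|\mu_s-\mu_{s'}\|\le 2N^2/m .
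\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be ordered. Group the cells into $2m-1$ diagonals according to the value
of $p-r$. If $C$ precedes $C'$ on a diagonal, then $x<y$ for all $x\in C$ and
$y\in C'$. So any $a,b\in R(C)\cap R(C')$ satisfy both $a\le b$ and $b\le a$. A
pair of distinct bids is therefore contained in $R(C)$ for at most one cell on
each diagonal. Hence at most $(2m-1)\binom N2\le mN^2$ of the $m^2$ cells are
split.

If $s$ is monotone, each set $s^{-1}(b)$ thus lies between two unions of cells
whose probabilities differ by at most $N^2/m$. As $m$ is arbitrary, it is
measurable. Finally, if $s=s'$ on $T_m$, then $s=s'$ on every cell that neither
splits, which gives \eqref{eq:close}.
\end{proof}

\subsection{From finite games to the auction}

Fix $m$. For a map $\sigma:T_m\to A$, let $\nu_\sigma$ be the distribution of
$\sigma(t)$ when $t$ is uniform on $T_m$. Consider the finite symmetric game whose
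pure strategies are these maps, and in which $\sigma$ played against $\tau$ earns
\[
\sum_{t\in T_m}W_m(\sigma(t),t,\nu_\tau).
\]
By Nash's theorem, some mixed strategy $\pi$ is a best reply to itself. Put
\[
\nu_m=\sum_\sigma\pi(\sigma)\,\nu_\sigma,\qquad
R_m(x)=\arg\max_{b\in A}W_m(b,x,\nu_m)\quad(x\in X^2),
\]
and let $s_m$ be any selection from $R_m$. By Lemma~\ref{lem:order}, $R_m$ is
ordered and $s_m$ is monotone.

Let $\pi(\sigma)>0$. Since $W_m$ is affine in its last argument, $\sigma$
maximizes $\sum_tW_m(\sigma(t),t,\nu_m)$, so $\sigma(t)\in R_m(t)$ for every
$t\in T_m$. If $R_m$ does not split the cell of $t$, it follows that $s_m$ equals
$\sigma(t)$ throughout that cell. Each cell has the same weight $1/m^2$ as its
sample type, so Lemma~\ref{lem:grid} gives $\|\nu_\sigma-\mu_{s_m}\|\le N^2/m$.
Averaging over $\sigma$,
\begin{equation}\label{eq:approx}
\|\nu_m-\mu_{s_m}\|\le N^2/m .
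\end{equation}

By Tychonoff's theorem, the sequence $(s_m)$ has a cluster point $s$ in the space
of all maps $X^2\to A$. This means that, on any given finite set of types, $s$
agrees with $s_m$ for infinitely many $m$. Taking sets of two types shows that $s$
is monotone.

Now fix $x\in X^2$ and $b\in A$. For each $\ell\ge1$, choose $m\ge\ell$ such that
$s_m=s$ on $T_\ell\cup\{x\}$. Then $s(x)\in R_m(x)$, so
\[
V(s(x),x,\nu_m)+\tfrac1m\tot x\tot{s(x)}\ \ge\ V(b,x,\nu_m)+\tfrac1m\tot x\tot b .
\]
Moreover, \eqref{eq:approx} together with \eqref{eq:close} for the $\ell$-grid
gives $\|\nu_m-\mu_s\|\le3N^2/\ell$. Let $\ell\to\infty$. The type and the two
bids are fixed, and $V$ is linear in the bid distribution, so we obtain
\eqref{eq:goal}. Thus $(s,s)$ is a monotone pure-strategy equilibrium. \qed

\section{Conclusion}

Shin's theorem follows from the existence of mixed equilibria in finite games. A
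vanishing bonus orders the best replies, and a single count along diagonals then
controls the mixing, the discretization error and the passage to the limit.

The argument uses the independence of private values and the additive inequalities
\eqref{eq:chain}, which hold against every bid distribution and are preserved by
the bonus. It does not reprove the general theorems of \citet{mcadams} and
\citet{reny}, whose hypotheses are ordinal and allow dependent types. Like
Theorem~\ref{thm} itself, it concerns finite bid sets: the bound in
Lemma~\ref{lem:grid} depends on $N$. For results with a continuum of bids, see
\citet{gkss}.

\end{document}
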